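# Optimal sequential design for estimating analytic curves and surfaces

Claude

*Autonomous unpublished manuscript*

The problem of choosing design points to minimize mean integrated squared error is solved, to first order and with no restriction on the estimator, for regression functions that are analytic on a convex body in $\mathbb R^d$. The function is assumed to have a holomorphic extension, with a bound on its $L^2$ norm, to a bounded, symmetric, hyperconvex neighbourhood $D$ of the body. For normal errors, the minimax risk over all sequential designs is shown to be asymptotic to $\sigma^2n^{-1}(\frac12\log n)^d(\int\omega_D^{1/2})^2$. Here $\omega_D$ is determined by the relative extremal function of $D$; for curves it is the equilibrium charge density of a condenser. The optimal design density is proportional to $\omega_D^{1/2}$. A two-stage algorithm, which knows neither $D$ nor the error variance, attains the bound for every such $D$. On a cube, a design that depends on only the first $o\{n/(\log n)^d\}$ responses loses a factor that is unbounded as $D$ varies. The method also gives the limit, as the degree increases, of the I-optimal designs for polynomial regression on any convex body.

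*Keywords:* analytic function; Christoffel function; exact minimax risk; nonparametric regression; optimal design; pluripotential theory; sequential design

## 1. Introduction

In a linear model the optimal design can be computed before any data are collected, and its behaviour as the model grows has been studied since the work of Kiefer and Studden (1976) on polynomials of large degree. In nonparametric regression the best design may depend on the unknown function. Cheng *et al.* (1998) showed that the best design density for local linear smoothing of a curve $g$ is proportional to $|g''|^{2/9}$, and that a batch-sequential rule performs as well as a truncated version of that density.

Their optimum belongs to one estimator. They noted that smoothers of order $\nu$ lead instead to $|g^{(\nu)}|^{2/(4\nu+1)}$, that the Nadaraya–Watson estimator leads to yet another density, and that minimax bounds for fixed designs do not apply to sequential ones. This raises the question of which design is best when the estimator, too, may be chosen freely, and of whether that design can be learned from the data.

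Later work has addressed parts of the question. Castro *et al.* (2005) and Bull (2013) identified settings in which sequential design can, or cannot, improve the rate of convergence. Efromovich (2008) obtained exact results over Sobolev classes, where the optimal design depends on the error variance but not on $g$. For analytic functions, Ibragimov (2001) gave convergence rates for general domains of analyticity. Exact constants are known for special domains under prescribed observation schemes; see Golubev *et al.* (1996) for a strip and Artiles and Levit (2003) for an ellipse. We know of no exact result that optimizes over designs for a general domain, even in one dimension.

The present paper answers the question for analytic functions of any number of variables. We find the exact asymptotic minimax risk over all sequential designs and all estimators, when the errors are normal and the function extends to a complex neighbourhood of the design region that satisfies a mild regularity condition. The optimal design is governed by that neighbourhood, and hence by the position of the complex singularities of $g$. We show that ignorance of the neighbourhood costs nothing to first order if two stages are allowed.

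Section 2 describes the algorithm and states the main results. Section 3 gives explicit designs and efficiencies, and treats polynomial regression. Proofs are in Section 4.

Throughout, the design region $\mathscr I\subset\mathbb R^d$ is compact and convex with non-empty interior, and

$$Y_i=g(X_i)+\varepsilon_i,\qquad 1\le i\le n.\tag{1.1}$$

The errors are independent and identically distributed, with mean zero and variance $\sigma^2\in(0,\infty)$. A *procedure* specifies, for each $n$, a design and an estimator $\hat g$. Each $X_i\in\mathscr I$ may be any measurable function of $Y_1,\dots,Y_{i-1}$ and of auxiliary random variables that are independent of the errors.

## 2. A two-stage algorithm and its properties

### 2.1. Algorithm for computing design and estimator

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathscr I)$, and $\|\cdot\|_\infty$ for the supremum norm on $\mathscr I$. Unqualified integrals are over $\mathscr I$, and $|\mathscr I|$ is its volume. Let $\Pi_k$ be the space of real polynomials of total degree at most $k$.

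Given a finite-dimensional space $V$ of continuous functions, with orthonormal basis $\{\phi_j\}$, let $P_V$ denote orthogonal projection onto $V$, and put

$$K_V(x,x')=\sum_j\phi_j(x)\phi_j(x'),\qquad K_V(x)=K_V(x,x),\qquad \Lambda(V)=\Big(\int K_V^{1/2}\Big)^2 .$$

Then $K_V(x)$ is the largest value of $\phi(x)^2$ over unit vectors $\phi\in V$, and $\Lambda(V)\le|\mathscr I|\dim V$.

For a bounded open set $G\subset\mathbb C^d$ containing $\mathscr I$, let $\|\cdot\|_G$ be the norm of $L^2(G)$. Let $\mathscr H(G)$ be the real Hilbert space of holomorphic functions in $L^2(G)$ that are real on $\mathscr I$. The restriction map from $\mathscr H(G)$ to $L^2(\mathscr I)$ is compact. Define $V(G,T)\subset L^2(\mathscr I)$ to be the span of its left singular functions with singular values at least $e^{-T}$. These are Bergman's doubly orthogonal functions. With $V=V(G,T)$, and with each $\phi\in V$ given its extension of least norm,

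$$\|\phi\|_G\le e^T\|\phi\|\quad(\phi\in V),\qquad \|g-P_Vg\|\le e^{-T}\|g\|_G\quad(g\in\mathscr H(G)).\tag{2.1}$$

Let $G_1,G_2,\dots$ list those finite unions of open balls in $\mathbb C^d$, with rational centres and radii, that contain $\mathscr I$. Put $T=\frac12\log n$ and $V_j=V(G_j,T)$. Let $L=L_n\ge3$ tend to infinity, with $L=O(T^{1/8})$. Let $J$ be the largest integer not exceeding $L$ such that $W=V_1+\dots+V_J$ has dimension at most $LT^d$, and take $J=1$ if there is none. The algorithm has two parts: (a) choosing a space and a design density from pilot data; and (b) drawing the remaining data and estimating $g$.

*Algorithm for part (a).* (i) *Pilot estimators.* Draw two independent samples, each of size $m=\lfloor n/L\rfloor$, with independent design points uniform on $\mathscr I$. For a space $U$ and $l=1,2$, put

$$\tilde g_l^U=|\mathscr I|\,m^{-1}\sum Y_i\,K_U(\cdot,X_i),$$

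the sum being over the $l$th sample. Write $\tilde g$ for $\tilde g_1^U$ when $U=\Pi_{\lceil T\rceil}$.

(ii) *Estimation of squared bias.* For $j\le J$, let $U_j$ be the orthogonal complement of $V_j$ in $W$, and put $\hat b_j=\langle\tilde g_1^{U_j},\tilde g_2^{U_j}\rangle$.

(iii) *Definition of $\hat f$.* Let $\hat\jmath$ minimize

$$\Delta_j=\Lambda(V_j)+nL\,\hat b_j$$

over $j\le J$. Put $V=V_{\hat\jmath}$, and let $\hat f$ be the density proportional to $K_V^{1/2}$. (If $V=\{0\}$, let $\hat f$ be uniform.)

*Algorithm for part (b).* Draw the other $n-2m$ design points independently from $\hat f$. Summing over these points, define

$$\hat g=P_V\tilde g+\frac1{n-2m}\sum\frac{Y_i-\tilde g(X_i)}{\hat f(X_i)}\,K_V(\cdot,X_i).\tag{2.2}$$

Choosing the design by minimizing an empirical sum of variance and squared bias follows Cheng *et al.* (1998). We give the bias a diverging weight, so that $\sigma$ need not be estimated. For a given linear model, the density proportional to $K_V^{1/2}$ is the minimum variance unbiased design of Wiens (1998).

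### 2.2. Motivation, and the optimal density

Call a bounded open set $D\subset\mathbb C^d$ *admissible* if it contains $\mathscr I$, is symmetric under complex conjugation, and is hyperconvex. The last condition means that there is a continuous plurisubharmonic function $\varrho<0$ on $D$ such that $\{\varrho\le-c\}$ is compact for each $c>0$. It holds for bounded plane domains that are regular for the Dirichlet problem, for bounded convex domains, and for bounded pseudoconvex domains with Lipschitz boundary (Demailly 1987). Every real function that is analytic in a neighbourhood of $\mathscr I$ belongs to $\mathscr H(D)$ for some admissible $D$.

The relative extremal function of $\mathscr I$ in $D$ is

$$u_D(z)=\sup\{v(z):\ v\text{ plurisubharmonic on }D,\ \ v\le1\text{ on }D,\ \ v\le0\text{ on }\mathscr I\}.\tag{2.3}$$

Lemma 4.2 will show that, for each interior point $x$ of $\mathscr I$, the limit

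$$H_x(y)=\lim_{\eta\downarrow0}\eta^{-1}u_D(x+i\eta y),\qquad y\in\mathbb R^d,$$

exists, is a norm in $y$, and is continuous in $x$. Let $B_x=\{\xi\in\mathbb R^d:\ \xi\cdot y\le H_x(y)\text{ for all }y\}$ be the unit ball of the dual norm, and define

$$\omega_D(x)=\frac{\operatorname{vol}(B_x)}{(2\pi)^d},\qquad A_D=\Big(\int\omega_D^{1/2}\Big)^2,\qquad f_D=\frac{\omega_D^{1/2}}{\int\omega_D^{1/2}}.\tag{2.4}$$

Finiteness of $A_D$ is part of Theorem 2.2. When $d=1$, $u_D$ is the harmonic function on $D\setminus\mathscr I$ that equals 0 on $\mathscr I$ and 1 on $\partial D$, and $\pi\omega_D$ is its normal derivative on $\mathscr I$. Thus $\omega_D$ is the charge density on one plate of the condenser formed by $\mathscr I$ and $\partial D$.

These quantities have a simple heuristic meaning. A function that is of order $n^{-1/2}=e^{-T}$ on $\mathscr I$, and of order 1 on $D$, can oscillate near $x$ at the frequencies in $TB_x$ and at essentially no others. There are therefore about $T^d\omega_D(x)$ estimable parameters per unit volume. A design density $f$ should then give a risk of about $\sigma^2n^{-1}T^dA_D(f)$, where

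$$A_D(f)=\int\omega_D/f .$$

If $f\ge0$ and $\int f\le1$, the Cauchy–Schwarz inequality gives $A_D(f)\ge A_D$, with equality only when $f=f_D$ almost everywhere.

The total number of parameters is the subject of Kolmogorov's problem on widths of analytic classes; see Widom (1972), Nivoche (2004) and Bandtlow and Nivoche (2022). The design problem requires a local version of that count. For the global extremal function of $\mathscr I$, which appears in Section 3.2, the norm $H_x$ is known as the Baran metric; see Bedford and Taylor (1986), Baran (1995) and Burns *et al.* (2010).

### 2.3. Optimality of the algorithm

For any procedure, define the normalized risk

$$R_n(g)=n\,(\tfrac12\log n)^{-d}\,\mathrm E_g\int(\hat g-g)^2 .$$

The first theorem applies to all procedures, including those that know $D$ and revise the design after every observation.

**Theorem 2.1.** *Let $D$ be admissible and the errors normal. For every procedure, every $g_0\in\mathscr H(D)$ and every $M>0$,*

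$$\liminf_{n\to\infty}\ \sup_{g\in\mathscr H(D),\ \|g-g_0\|_D\le M}R_n(g)\ \ge\ \sigma^2A_D .$$

*Furthermore, the functions $g$ for which $\limsup R_n(g)<\sigma^2A_D$ form a set of the first category in $\mathscr H(D)$.*

The second theorem states that our algorithm attains this bound. The algorithm does not involve $D$, $M$ or $\sigma$, and normality is not required.

**Theorem 2.2.** *For every admissible $D$ we have $A_D<\infty$, and for every $M>0$ the algorithm of Section 2.1 satisfies*

$$\limsup_{n\to\infty}\ \sup_{g\in\mathscr H(D),\ \|g\|_D\le M}R_n(g)\ \le\ \sigma^2A_D .\tag{2.5}$$

The third theorem shows that the first stage can be neither omitted nor made very small. It covers all non-sequential designs, and all two-stage designs with a pilot sample of size $O(n^{1-\delta})$, $\delta>0$.

**Theorem 2.3.** *Let the errors be normal, and consider a procedure whose design depends on the responses only through the first $m_n=o\{n/(\log n)^d\}$ of them. Let $F_n$ be the expected empirical distribution of its design points when $g=0$. Let $F$ be any weak limit point of $F_n$, and $f$ the density of the absolutely continuous part of $F$. Then, for every admissible $D$ and every $M>0$,*

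$$\limsup_{n\to\infty}\ \sup_{g\in\mathscr H(D),\ \|g\|_D\le M}R_n(g)\ \ge\ \sigma^2A_D(f).\tag{2.6}$$

*In particular, such a procedure can satisfy (2.5) only if $F_n$ converges weakly to the distribution with density $f_D$. If $\mathscr I=[-1,1]^d$, the ratio of the left-hand side of (2.6) to $\sigma^2A_D$ is unbounded over admissible $D$.*

**Remark 2.1** *Known domain.* If $D$ is known, we may omit the selection step and take $V=V(D,T)$. The design is then non-sequential, and the proof of Theorem 2.2 still gives (2.5). By Theorem 2.3, this design and every other efficient non-sequential design converge to $f_D$. In this sense $f_D$ is the unique optimal design density.

**Remark 2.2** *Bounded functions.* For convex admissible $D$, the minimax constant is unchanged if $\|g\|_D\le M$ is replaced by $\sup_D|g|\le M$. The upper bound is immediate. For the lower bound, put the origin in the interior of $\mathscr I$ and let $D'=\lambda D$, with $\lambda>1$. The new class contains a small ball of $\mathscr H(D')$. Also $u_{D'}(z)\ge u_D(z/\lambda)$, so that $\omega_{D'}(x)\ge\lambda^{-d}\omega_D(x/\lambda)$. Apply Theorem 2.1 to $D'$ and let $\lambda\downarrow1$.

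**Remark 2.3** *Scope.* The singularities of $g$ may be arbitrarily close to $\mathscr I$, but may not lie in it, and the limits are not claimed to be uniform in $D$. For each $D$, the choice of design affects the constant rather than the rate. The algorithm is intended to establish what is attainable, and we make no claims about its computational cost or its behaviour in small samples.

## 3. Explicit designs

### 3.1. Efficiencies of some competing designs

Take $\mathscr I=[-1,1]$, and call $A_D/A_D(f)$ the efficiency of $f$. Put $\gamma(z)=\log|z+(z^2-1)^{1/2}|$, with the branch for which $\gamma\ge0$.

If $D$ is the ellipse $\{\gamma<s\}$, then $u_D=\gamma/s$ and $\omega_D(x)=(\pi s)^{-1}(1-x^2)^{-1/2}$. The optimal density is proportional to $(1-x^2)^{-1/4}$. The uniform and arcsine designs both have efficiency $\mathrm B(\frac12,\frac34)^2/(2\pi)\approx0.914$, where $\mathrm B$ is the beta function.

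Matters are different when singularities approach an interior point. For $0<a\le1$, put

$$q(z)=\frac{2(1+a^2)z^2}{z^2+a^2}-1,\qquad w(z)=\tfrac12\gamma\{q(z)\}+a\gamma(z),\qquad D=\{w<1\}.$$

The rational function $q$ has degree two and maps $\mathscr I$ twice onto itself. Hence $w$ vanishes on $\mathscr I$, is harmonic off $\mathscr I\cup\{\pm ia\}$, and tends to infinity at $\pm ia$ and at $\infty$. It follows that $D$ is admissible and, by the maximum principle, that $D$ is connected and $u_D=w$. Differentiation gives

$$\omega_D(x)=\frac a{\pi(1-x^2)^{1/2}}\Big\{1+\frac{(1+a^2)^{1/2}}{x^2+a^2}\Big\}.$$

Let $U$ be a neighbourhood of 0. As $a\to0$, the integral of $(\omega_D/a)^{1/2}$ over $U$ diverges, while its integral over $\mathscr I\setminus U$ stays bounded. So $\int_Uf_D\to1$. By the Cauchy–Schwarz inequality on $U$,

$$\frac{A_D}{A_D(f)}\le\frac{\int_Uf}{(\int_Uf_D)^2}.\tag{3.1}$$

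Since $U$ is arbitrary, the efficiency of every fixed $f$ tends to zero as $a\to0$.

The same conclusion holds on $[-1,1]^d$. The relative extremal function of a product is the maximum of those of the factors (Edigarian and Poletsky 1997), so the optimal density for $D^d$ is $\prod_jf_D(x_j)$, which again concentrates at the origin.

The example also shows that the optimal design cannot be obtained by extrapolating the rules for local polynomials. By the Cauchy–Hadamard formula, the upper limit of $|g^{(\nu)}(x)/\nu!|^{2/(4\nu+1)}$ is the inverse square root of the radius of convergence at $x$. This suggests a density proportional to $\operatorname{dist}(x,\partial D)^{-1/2}$. In the example, that distance is of exact order $|x|+a$, because $\pm ia\notin D$ and because $|q'(z)|\le C/(|x|+a)$ when $|z-x|\le(|x|+a)/4$. The suggested density is therefore at most $C|x|^{-1/2}$, uniformly in $a$, and by (3.1) its efficiency also tends to zero.

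### 3.2. Polynomial regression of large degree

Return to a general convex body $\mathscr I$. Its global extremal function $\Gamma$ is the upper envelope of the plurisubharmonic functions $v$ on $\mathbb C^d$ such that $v\le0$ on $\mathscr I$ and $v(z)-\log(1+|z|)$ is bounded above. We shall see that $D_0=\{\Gamma<1\}$ is admissible and that $u_{D_0}=\Gamma$.

For a design measure $F$, let $M_k(F)$ be the information matrix for $\Pi_k$ in an orthonormal basis of that subspace of $L^2(\mathscr I)$. Put $I_k(F)=\operatorname{tr}M_k(F)^{-1}$, or $\infty$ if the matrix is singular. Then $\sigma^2I_k(F)/n$ is the integrated variance of the least-squares fit, and a design that minimizes it is called I-optimal.

**Theorem 3.1.** *Let $F_k$ be I-optimal for $\Pi_k$ on a convex body $\mathscr I$. As $k\to\infty$, $k^{-d}I_k(F_k)\to A_{D_0}$, and $F_k$ converges weakly to the distribution with density $f_{D_0}$.*

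D-optimal designs are known to converge to the pluripotential equilibrium measure (Bloom *et al.* 2010; Berman *et al.* 2011). In the interior of $\mathscr I$, that measure has density proportional to $\omega_{D_0}$ (Burns *et al.* 2010). I-optimal designs therefore follow the square root of the equilibrium density. For integrated variance on an interval, see Kiefer and Studden (1976). The known equilibrium densities (Bedford and Taylor 1986; Baran 1995) give the following limits.

| Design region | Limiting I-optimal density, up to a constant |
|---|---|
| Cube $[-1,1]^d$ | $\prod_j(1-x_j^2)^{-1/4}$ |
| Unit ball | $(1-\sum_jx_j^2)^{-1/4}$ |
| Simplex of proportions $x_0,\dots,x_d$ | $\prod_jx_j^{-1/4}$, a Dirichlet density with all parameters $\frac34$ |

## 4. Proofs

We write $u$ and $\omega$ for $u_D$ and $\omega_D$, and abbreviate plurisubharmonic to psh. The letters $C$ and $c$ denote positive constants that do not depend on $n$, $T$ or $k$.

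### 4.1. Results quoted

We use the elementary properties of psh functions (Klimek 1991, Chapter 2). In particular, the upper semicontinuous regularization of the supremum of a family of psh functions that is bounded above is psh, and a psh function that depends only on $\operatorname{Im}z$ is convex. Three further results are needed.

**(A)** (Hörmander 1990, Theorem 4.4.2.) Let $D$ be bounded and pseudoconvex, as every admissible set is, and let $\varphi$ be psh on $D$. For each smooth, compactly supported $(0,1)$-form $\alpha$ with $\bar\partial\alpha=0$, there is a solution of $\bar\partial v=\alpha$ with $\int_D|v|^2e^{-\varphi}\le C\int_D|\alpha|^2e^{-\varphi}$. The constant depends only on $D$.

**(B)** (Siciak 1981; Klimek 1991, Chapter 5.) For a convex body, $\Gamma$ is continuous and psh, vanishes exactly on $\mathscr I$, and differs from $\log(1+|z|)$ by a bounded function. Every $P\in\Pi_k$ satisfies $|P|\le\|P\|_\infty e^{k\Gamma}$. If $\phi$ is holomorphic on $\{\Gamma<s\}$ and real on $\mathscr I$, then $\inf_{P\in\Pi_k}\|\phi-P\|_\infty=O(e^{-ck})$ for every $c<s$.

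Any bounded open $G\supset\mathscr I$ contains a set $\{\Gamma<s\}$. The uniform boundedness principle then gives, for every $c<s$,

$$\inf_{P\in\Pi_k}\|\phi-P\|_\infty\le Ce^{-ck}\|\phi\|_G,\qquad\phi\in\mathscr H(G).\tag{4.1}$$

**(C)** (Wilhelmsen 1974.) Every $P\in\Pi_k$ satisfies $|\nabla P|\le Ck^2\|P\|_\infty$ on $\mathscr I$.

It follows that $|P|\ge\frac12\|P\|_\infty$ on a copy of $\mathscr I$ scaled by $ck^{-2}$, and so

$$\|P\|_\infty\le Ck^d\|P\|,\qquad P\in\Pi_k,\ k\ge1.\tag{4.2}$$

### 4.2. The extremal function near the design region

The first lemma collects standard facts. For $0<t<1$, let $E_t$ be the closure of $\{u<t\}$.

**Lemma 4.1.** *(a) The function $u$ is psh, vanishes on $\mathscr I$, and satisfies $u(\bar z)=u(z)\ge c|\operatorname{Im}z|$. Near each interior point of $\mathscr I$, $u(z)\le C|\operatorname{Im}z|$.*

*(b) The set $E_t$ is a compact subset of $D$. Suppose that $G$ is open, $E_t\subset G\subset D$, and $v$ is psh on $G$, with $v\le1$ on $G$ and $v\le0$ on $\mathscr I$. Then $tv\le u$ on $G$.*

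*Proof.* (a) Symmetry is clear, and $c|\operatorname{Im}z|$ is a competitor in (2.3) because $D$ is bounded.

Each $x\in\mathscr I$ lies in a non-degenerate parallelepiped contained in $\mathscr I$, which we may centre at $x$ if $x$ is interior. Shrink it towards $x$ and make a real affine change of coordinates. We may then suppose that it is $[-1,1]^d$, and that $D$ contains $\{\max_j\gamma(z_j)<1\}$. Applying the maximum principle in one variable at a time shows that every competitor is at most $\sum_j\gamma(z_j)$ on this set.

This gives the upper bound near interior points. It also shows that the regularization of $u$ vanishes on $\mathscr I$. The regularization is therefore a competitor, and equals $u$.

(b) For large $C$ the function $1+C\varrho$ is a competitor, which proves the first claim. On $G\setminus E_t$ we have $u\ge t\ge tv$. Hence the function equal to $\max(u,tv)$ on $G$, and to $u$ on $D\setminus E_t$, is well defined and psh. It is a competitor, and so is at most $u$. ∎

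**Lemma 4.2.** *For each interior point $x$ of $\mathscr I$ there is a norm $H_x$ on $\mathbb R^d$ such that, for every $\epsilon>0$,*

$$(1-\epsilon)H_x(\operatorname{Im}z)\le u(z)\le(1+\epsilon)H_x(\operatorname{Im}z)\tag{4.3}$$

*throughout a complex neighbourhood of $x$. Consequently $H_x$ is continuous in $x$, and $\omega$ is positive and continuous in the interior of $\mathscr I$.*

*Proof.* We first show that $u$ is almost invariant under real affine maps close to the identity. Fix $t<1$ and an open set $G\supset E_t$ whose closure lies in $D$. For $\theta<1$ close enough to 1, the map $z\mapsto x+\theta(z-x)$ sends the closure of $G$ into $D$, and sends $\mathscr I$ into its interior. The same is true of $\Phi(z)=x_2+S(z-x_1)$, provided that the real points $x_1,x_2$ are close to $x$ and the real matrix $S$ is close to $\theta I$. Lemma 4.1(b), applied to $u\circ\Phi$, gives

$$t\,u(x_2+iSy)\le u(x_1+iy)\qquad\text{whenever }x_1+iy\in G.\tag{4.4}$$

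Next fix $y\ne0$. Let $H^+(y)$ and $H^-(y)$ be the upper and lower limits of $\eta^{-1}u(x'+i\eta y')$ as $x'\to x$, $y'\to y$ and $\eta\downarrow0$ jointly. Both are positively homogeneous and lie between $c|y|$ and $C|y|$. Choose a sequence $(x_k,y_k,\eta_k)$ along which the lower limit is attained, and put

$$a_k=(t\eta_k)^{-1}u(x_k+i\eta_ky_k).$$

Take $r>0$ small, $(x',y')$ in a small neighbourhood of $(x,y)$, and $k$ large. Neither $r$ nor the neighbourhood depends on $k$. Consider the subharmonic function $s(\zeta)=u(x'+\zeta\theta y')$ on the rectangle

$$\zeta=\alpha+i\eta,\qquad|\alpha|\le r,\quad0\le\eta\le\eta_k .$$

It vanishes on the bottom edge and is at most $C\eta$ on the vertical edges. The matrix $S=\theta I+\theta(y'-y_k)y_k^{\mathsf T}/|y_k|^2$ is close to $\theta I$ and sends $y_k$ to $\theta y'$. Thus (4.4), with $x_1=x_k$ and $x_2=x'+\alpha\theta y'$, shows that $s\le a_k\eta_k$ on the top edge. The harmonic function

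$$a_k\eta+C(3r^2)^{-1}\{3\alpha^2\eta+\eta(\eta_k^2-\eta^2)\}$$

therefore dominates $s$ on the boundary of the rectangle, and hence inside it. Putting $\alpha=0$ gives

$$\eta^{-1}u(x'+i\eta\theta y')\le a_k+C(3r^2)^{-1}\eta_k^2,\qquad0<\eta\le\eta_k .$$

Take the joint upper limit, and then let $k\to\infty$, to obtain $\theta H^+(y)\le H^-(y)/t$. Letting $\theta\uparrow1$ and then $t\uparrow1$ shows that $H^+=H^-$. Call the common value $H_x$, and put $H_x(0)=0$.

Because the limit is joint, $H_x$ is continuous and the convergence is uniform over unit vectors $y$. This is (4.3). It follows that $Tu(x+z/T)\to H_x(\operatorname{Im}z)$ locally uniformly as $T\to\infty$. The limit is psh, so $H_x$ is convex. It is even by symmetry, and is therefore a norm. Finally, (4.3) implies that $(1-\epsilon)H_x\le H_{x'}\le(1+\epsilon)H_x$ for $x'$ near $x$. ∎

### 4.3. An upper bound to the local number of parameters

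In this subsection and the next, $T$ is a free parameter tending to infinity. The following lemma plays the part of the bound of Máté *et al.* (1991) for Christoffel functions of polynomials in one variable.

**Lemma 4.3.** *Let $x$ be an interior point of $\mathscr I$. Suppose that $\|\phi_T\|\le1$, and that on a fixed complex neighbourhood of $x$ the function $\phi_T$ is holomorphic and satisfies $|\phi_T|\le CT^de^{Tu}$. Then $\limsup T^{-d}|\phi_T(x)|^2\le\omega(x)$.*

*Proof.* Take $x=0$, write $H=H_x$, and let $H^*$ be the dual norm. Given $\epsilon>0$, choose $r$ so that the hypothesis and (4.3) hold on the complex ball $|z|\le r$, and so that the real points of this ball lie in $\mathscr I$. For real $x'$ put

$$\Psi(x')=(1-|x'|^2/r^2)_+^{2d}\,\phi_T(x'),\qquad\hat\Psi(\xi)=\int\Psi(x')e^{-i\xi\cdot x'}\,dx'.$$

Suppose that $H^*(\xi)\ge(1+2\epsilon)T$, and choose a unit vector $y$ with $\xi\cdot y=H^*(\xi)H(y)$. Compute $\hat\Psi(\xi)$ by integrating first along the chords $w+\zeta y$, $-a\le\zeta\le a$, where $w\perp y$ and $a^2=r^2-|w|^2$. On a chord the first factor of $\Psi$ is the polynomial $\{(a^2-\zeta^2)/r^2\}^{2d}$. By Cauchy's theorem we may move the path to the two segments

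$$\zeta=\pm(a-\eta)-i\eta,\qquad0\le\eta\le a,$$

without leaving the complex ball. On these segments $|a^2-\zeta^2|\le3r\eta$, so the integrand is bounded by

$$CT^d\eta^{2d}\exp[-\eta H(y)\{H^*(\xi)-(1+\epsilon)T\}]\le CT^d\eta^{2d}e^{-c\eta|\xi|}.$$

Hence $|\hat\Psi(\xi)|\le CT^d|\xi|^{-2d-1}$, and the integral of $|\hat\Psi|$ outside $(1+2\epsilon)TB_x$ is $O(T^{-1})$. Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's identity now give

$$|\phi_T(0)|\le\{(1+2\epsilon)^dT^d\omega(x)\}^{1/2}\|\Psi\|+O(T^{-1}).$$

Since $\|\Psi\|\le1$ and $\epsilon$ is arbitrary, the lemma follows. ∎

**Lemma 4.4.** *Let $G\supset\mathscr I$ be bounded and open, and put $V=V(G,T)$. Then $\dim V=O(T^d)$. If $E_t\subset G\subset D$, then $\limsup T^{-d}\Lambda(V)\le t^{-d}A_D$.*

*Proof.* Let $\phi\in V$ have $\|\phi\|=1$. By (2.1) and (4.1), there is a $k=O(T)$, not depending on $\phi$, such that $\|\phi-P\|_\infty\le Ce^{-T}$ for some $P\in\Pi_k$. For large $T$, then, no such $\phi$ is orthogonal to $\Pi_k$, and so $\dim V\le\dim\Pi_k=O(T^d)$. By (4.2) we also have $\|\phi\|_\infty\le CT^d$.

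Choose an open set $G'\supset E_t$ whose closure lies in $G$. The mean value inequality gives $|\phi|\le Ce^T$ on $G'$. Apply Lemma 4.1(b) to $T^{-1}\log\{|\phi|/(CT^d)\}$, obtaining $|\phi|\le CT^de^{Tu/t}$ on $G'$.

Put $h_T=(T^{-d}K_V)^{1/2}$. Lemma 4.3, with $T/t$ in place of $T$ and applied to the unit vector that maximizes $\phi(x)^2$, shows that $\limsup h_T(x)\le t^{-d/2}\omega(x)^{1/2}$ at each interior point. Since $\int h_T^2=T^{-d}\dim V\le C$, we have

$$\int h_T\le\int\min(h_T,\lambda)+C/\lambda$$

for each $\lambda>0$. Apply Fatou's lemma to the bounded integrand, and let $\lambda\to\infty$. ∎

### 4.4. A lower bound to the local number of parameters

We next construct enough members of $\mathscr H(D)$ to match Lemma 4.4. Cutting off a local holomorphic function and correcting it by means of (A) is a standard device in complex analysis. Because a sequential design may put its points anywhere, we need control on the whole of $\mathscr I$.

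**Lemma 4.5.** *Let $\kappa$ be positive and continuous on $\mathscr I$, and let $0<\rho<\int\kappa\omega^{1/2}$. For large $T$ there exist $N$ of exact order $T^d$, functions $\psi_1,\dots,\psi_N\in\mathscr H(D)$, and orthonormal $\tau_1,\dots,\tau_N\in L^2(\mathscr I)$, such that*

$$\|\psi_j\|_D\le e^T,\qquad\sum_j\psi_j^2\le\kappa^2+o(1)\ \text{ uniformly on }\mathscr I,\qquad\sum_j\langle\psi_j,\tau_j\rangle\ge\rho\,T^{d/2}.\tag{4.5}$$

*Proof. Step 1: local waves.* Fix $\epsilon\in(0,\frac12)$ and an interior point $x$. Write $H=H_x$ and $y=\operatorname{Im}z$. Choose $r$ so that the ball $|z-x|\le3r$ lies in $D$ and $(1-\epsilon)H(y)\le u(z)\le\frac12$ on it. Choose $b>0$ so that $2b|y|^2\le\epsilon H(y)$ for $|y|\le3r$, and put $\beta=br^2$.

Let $Q\subset\mathscr I$ be a closed cube with sides parallel to the axes, centred at $x$ and lying within distance $r$ of $x$. Define the entire function

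$$\chi_Q(z)=(bT/\pi)^{d/2}\int_Q\exp\Big\{-bT\sum_j(z_j-a_j)^2\Big\}\,da .$$

On $\mathbb R^d$ it lies between 0 and 1. It tends to 1 in the interior of $Q$, and to 0 uniformly outside any neighbourhood of $Q$.

For $\xi\in(1-2\epsilon)B_x$, put $p(z)=\chi_Q(z)e^{iT\xi\cdot z}$. Since $\operatorname{Re}\sum_j(z_j-a_j)^2=|z-a|^2-2|y|^2$, we have

$$|p(z)|\le CT^{d/2}\exp\big[T\{(1-\epsilon)H(y)-b\operatorname{dist}(z,Q)^2\}\big],\qquad|y|\le3r.\tag{4.6}$$

This bound and those below are uniform in $\xi$.

*Step 2: extension to $D$.* Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to 1 on $|z-x|\le2r$ and supported in $|z-x|<3r$. Outside the smaller ball, $\operatorname{dist}(z,Q)\ge r$. Hence (4.6) gives

$$|\bar\partial(\vartheta p)|\,e^{-Tu}\le CT^{d/2}e^{-\beta T}.$$

By (A), with $\varphi=2Tu$, there is a function $v$ such that $\tilde p=\vartheta p-v$ is holomorphic on $D$ and

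$$\int_D|v|^2e^{-2Tu}\le CT^de^{-2\beta T}.$$

Since $u\le1$ on $D$, and $u\le\frac12$ on the support of $\vartheta$,

$$\|\tilde p\|_D\le CT^{d/2}\{e^{T/2}+e^{(1-\beta)T}\}=o(e^T).$$

The set $G=\{z\in D:\ u(z)<\beta/2,\ H(y)<\beta/2,\ |y|<3r\}$ is open and contains $\mathscr I$. Both $(1-\vartheta)p$ and $v$ have $L^2(G)$ norm at most $CT^{d/2}e^{-\beta T/2}$. Their sum $p-\tilde p$ is holomorphic, so the mean value inequality gives

$$\|p-\tilde p\|_\infty\le CT^{d/2}e^{-\beta T/2}.\tag{4.7}$$

*Step 3: one cube.* Let $\ell$ be the side of $Q$, and let $\xi$ run through the points of $(1-2\epsilon)B_x$ for which $T\xi\in(2\pi/\ell)\mathbb Z^d$. This set is symmetric, and its size satisfies

$$N_Q\sim(1-2\epsilon)^d\,T^d\,\omega(x)\,|Q|.$$

Put $e_\xi(x')=\cos(T\xi\cdot x')+\sin(T\xi\cdot x')$. The functions $\tau_\xi=|Q|^{-1/2}e_\xi1_Q$ are orthonormal, and $\sum_\xi e_\xi^2=N_Q$ by symmetry.

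Let $\kappa_Q=\min_Q\kappa$. With $h=(1-i)\tilde p$, define

$$\psi_\xi(z)=\tfrac12\kappa_QN_Q^{-1/2}\{h(z)+\overline{h(\bar z)}\}.$$

Then $\psi_\xi\in\mathscr H(D)$, and $\|\psi_\xi\|_D\le e^T$ for large $T$. By (4.7), $\psi_\xi$ differs from $\kappa_QN_Q^{-1/2}\chi_Qe_\xi$ by an exponentially small amount, uniformly on $\mathscr I$. Therefore

$$\sum_\xi\psi_\xi^2=\kappa_Q^2\chi_Q^2+o(1),\qquad\sum_\xi\langle\psi_\xi,\tau_\xi\rangle\sim(1-2\epsilon)^{d/2}\,T^{d/2}\,\kappa_Q\,\omega(x)^{1/2}\,|Q|.\tag{4.8}$$

*Step 4: many cubes.* Every sufficiently small cube centred at $x$ is allowed in Step 1 and satisfies $\kappa_Q\omega(x)^{1/2}\ge(1-\epsilon)\max_Q\kappa\omega^{1/2}$. If $\epsilon$ is small enough, Vitali's covering theorem therefore provides finitely many disjoint such cubes, with centres $x_Q$, for which

$$(1-2\epsilon)^{d/2}\sum_Q\kappa_Q\,\omega(x_Q)^{1/2}\,|Q|>\rho .$$

Take all the corresponding functions. The cubes are at positive distances from one another and $\kappa$ is uniformly continuous, so $\sum_Q\kappa_Q^2\chi_Q^2\le\kappa^2+o(1)$ uniformly on $\mathscr I$. Summing (4.8) over the cubes gives (4.5). ∎

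### 4.5. Proof of Theorem 2.1

We use the van Trees argument (Gill and Levit 1995). Let $T=\frac12\log n$, fix $t<1$, and apply Lemma 4.5 with $tT$ in place of $T$. Let $\lambda_n\to\infty$ with $\lambda_n\le\log n$, and put $\delta^2=\lambda_nN/n$. Define

$$g_\theta=g_0+\sum_j\theta_j\psi_j,$$

where the $\theta_j$ are independent, with density $\delta^{-1}\cos^2\{\pi\theta_j/(2\delta)\}$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$. Also $\|g_\theta-g_0\|_D\le N\delta n^{t/2}\to0$, so the prior is supported in the required ball for large $n$. We may assume that the Bayes risk is finite.

Given the auxiliary random variables, each $X_i$ is a function of earlier responses and does not otherwise involve $\theta$. The derivative in $\theta_j$ of the logarithm of the joint density of $(\theta,Y_1,\dots,Y_n)$ is therefore

$$S_j=S_j^0+\sigma^{-2}\sum_i\varepsilon_i\psi_j(X_i),$$

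where $S_j^0$ is the score of the prior. The terms of the sum are martingale differences given $\theta$. Let $\bar F_n$ be the expected empirical distribution of the design points, averaged over the prior. By (4.5),

$$\sum_j\mathrm ES_j^2=\frac{\pi^2N}{\delta^2}+\frac n{\sigma^2}\int\sum_j\psi_j^2\,d\bar F_n\le\frac n{\sigma^2}\Big\{\int\kappa^2\,d\bar F_n+o(1)\Big\}.$$

Integration by parts in $\theta_j$ gives $\mathrm E\{\langle\hat g-g_\theta,\tau_j\rangle S_j\}=\langle\psi_j,\tau_j\rangle$. Sum over $j$, and use the inequalities of Cauchy–Schwarz and Bessel, to obtain

$$\rho^2(tT)^d\le\mathrm E\|\hat g-g_\theta\|^2\,\sum_j\mathrm ES_j^2 .$$

Consequently

$$\sup_{\|g-g_0\|_D\le M}R_n(g)\ \ge\ \frac{\sigma^2t^d\rho^2}{\int\kappa^2\,d\bar F_n+o(1)}.\tag{4.9}$$

The first assertion follows on taking $\kappa=1$ and letting $n\to\infty$, then $t\uparrow1$ and $\rho\uparrow\int\omega^{1/2}$. This argument does not assume that $A_D$ is finite.

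Convergence in $\mathscr H(D)$ implies uniform convergence on $\mathscr I$, and hence pointwise convergence of the likelihood and of the loss. By Fatou's lemma, $R_n$ is lower semicontinuous on $\mathscr H(D)$. For each $n_0$ and each rational $c<\sigma^2A_D$, the set $\{g:R_n(g)\le c\text{ for all }n\ge n_0\}$ is therefore closed. By the first assertion it contains no ball. These countably many sets cover the set in the second assertion. ∎

### 4.6. Proof of Theorem 2.2

All bounds below are uniform over $\|g\|_D\le M$. Note that $\|g\|_\infty\le C$ on this class.

Fix $t<1$. Since $E_t$ is compact, there is an index $j_0$ with $E_t\subset G_{j_0}\subset D$. Lemma 4.4 implies that $J\to\infty$. Thus, for large $n$, we have $j_0\le J$ and $\dim W\le LT^d$. Put $b_j=\|P_{U_j}g\|^2$. By (2.1), $\|g-P_{V_{j_0}}g\|^2\le M^2/n$. Since $V_{j_0}\subset W$, it follows that

$$b_{j_0}\le M^2/n,\qquad\|g-P_{V_j}g\|^2\le b_j+M^2/n\quad(j\le J).\tag{4.10}$$

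*The first stage.* Each $\tilde g_l^U$ has mean $P_Ug$. For every unit vector $\phi\in U$,

$$\operatorname{var}\langle\tilde g_l^U,\phi\rangle\le|\mathscr I|(\|g\|_\infty^2+\sigma^2)/m\le s,\qquad\text{where }s=CL/n .$$

Write $\tilde g_l^{U_j}=b_j^{1/2}\phi+e_l$, where $\phi\in U_j$ is non-random, $\|\phi\|\le1$ and $\mathrm Ee_l=0$. Then

$$|\hat b_j-b_j|\le\tfrac12b_j+Z_j,\qquad Z_j=\tfrac12\langle\phi,e_1+e_2\rangle^2+|\langle e_1,e_2\rangle| .$$

By independence, $\mathrm E\langle e_1,e_2\rangle^2\le s^2\dim W$. Hence $Z=\sum_{j\le J}Z_j$ satisfies

$$nL\,\mathrm EZ\le nL^2s\{1+(LT^d)^{1/2}\}=O(L^{7/2}T^{d/2})=o(T^d).$$

The inequality $\Delta_{\hat\jmath}\le\Delta_{j_0}$ implies that

$$\Lambda(V)+\tfrac12nL\,b_{\hat\jmath}\le\Lambda(V_{j_0})+\tfrac32nL\,b_{j_0}+2nLZ .$$

Take expectations, and use (4.10) and the bound $\Lambda(V_{j_0})=O(T^d)$. Since $L\to\infty$, we obtain

$$\mathrm E\Lambda(V)\le\Lambda(V_{j_0})+o(T^d),\qquad n\,\mathrm Eb_{\hat\jmath}=o(T^d).\tag{4.11}$$

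By (4.1), some $P\in\Pi_{\lceil T\rceil}$ has $\|g-P\|_\infty\le Ce^{-cT}$. Then $\mathrm E\|\tilde g-P\|^2\le C(sT^d+e^{-2cT})$, and (4.2) gives

$$\mathrm E\|g-\tilde g\|_\infty^2=O(n^{-c})\tag{4.12}$$

for some $c>0$.

*The second stage.* Conditional on the pilot data, the estimator (2.2) has mean $P_Vg$. Since $\|K_V(\cdot,x)\|^2=K_V(x)$, its integrated variance is at most

$$\frac1{n-2m}\int\{\sigma^2+(g-\tilde g)^2\}\frac{K_V}{\hat f}\ \le\ \frac{\sigma^2+\|g-\tilde g\|_\infty^2}{n-2m}\,\Lambda(V).$$

Combine this with (4.10)–(4.12), the deterministic bound $\Lambda(V)\le|\mathscr I|LT^d$, and $m=o(n)$. The result is

$$n\,\mathrm E\|\hat g-g\|^2\le\sigma^2\Lambda(V_{j_0})+o(T^d).$$

The right-hand side is $O(T^d)$, so Theorem 2.1, applied with normal errors, shows that $A_D<\infty$. By Lemma 4.4, the left-hand side of (2.5) is at most $\sigma^2t^{-d}A_D$. Now let $t\uparrow1$. ∎

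### 4.7. Proof of Theorem 2.3

Use the prior of Section 4.5, with $g_0=0$ and general $\kappa$. Consider the law of the auxiliary variables and the first $m_n$ responses. The Kullback–Leibler divergence of this law under $g=0$ from the law under $g_\theta$ is

$$(2\sigma^2)^{-1}\,\mathrm E_0\sum_{i\le m_n}g_\theta(X_i)^2 .$$

By (4.5), its prior mean is $O(m_n\delta^2)=O(\lambda_nm_nT^d/n)$. This tends to zero if $\lambda_n$ grows slowly enough. The variables in question determine the whole design, so Pinsker's inequality shows that $\bar F_n-F_n\to0$ in total variation.

Apply (4.9) along a subsequence on which $F_n\to F$. It shows that the left-hand side of (2.6) is at least $\sigma^2(\int\kappa\omega^{1/2})^2/\int\kappa^2\,dF$. It therefore suffices to prove that

$$\sup_\kappa\ \frac{(\int\kappa\omega^{1/2})^2}{\int\kappa^2\,dF}\ \ge\ A_D(f),\tag{4.13}$$

the supremum being over positive continuous $\kappa$.

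The ratio is at least $2\int\kappa\omega^{1/2}-\int\kappa^2\,dF$. This expression is continuous on $L^2$ of the finite measure $dF+\omega^{1/2}dx$, and positive continuous functions are dense among the non-negative members of that space. We may therefore substitute the function that vanishes on a Lebesgue null set carrying the singular part of $F$, and equals $\min(\lambda,\omega^{1/2}/f)$ elsewhere. For this choice the expression is at least $\int\kappa\omega^{1/2}$, which increases to $A_D(f)$ as $\lambda\to\infty$. This proves (4.13), and hence (2.6).

If (2.5) holds, then $A_D(f)\le A_D$ for every limit point $F$. So $f=f_D$, and $F$ has no singular part. Since $\mathscr I$ is compact, $F_n$ converges. The last assertion of the theorem follows from (2.6) and the example in Section 3.1. ∎

### 4.8. Proof of Theorem 3.1

By (B), $D_0$ is admissible, with $\varrho=\Gamma-1$, and $\Gamma\le u_{D_0}$. If $v$ is a competitor in (2.3) and $t<1$, then $\max(\Gamma,tv)$, extended by $\Gamma$ outside $D_0$, is a competitor in the definition of $\Gamma$. Hence $tv\le\Gamma$, and so $u_{D_0}=\Gamma$. Take $D=D_0$ from now on.

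*Upper bound.* By (B) and (4.2), every unit vector $P\in\Pi_k$ satisfies $|P|\le Ck^de^{ku}$. Lemma 4.3 and the last paragraph of the proof of Lemma 4.4 give

$$\limsup k^{-d}\Lambda(\Pi_k)\le A_D .$$

Let $\phi$ be the vector of orthonormal basis functions of $\Pi_k$, and let $f$ be the density proportional to $K_{\Pi_k}^{1/2}$. The matrix form of the Cauchy–Schwarz inequality gives $(\int\phi\phi^{\mathsf T}f)^{-1}\preceq\int\phi\phi^{\mathsf T}/f$. Taking traces shows that $I_k(F_k)\le\Lambda(\Pi_k)$.

*Lower bound.* Fix $t<1$ and apply Lemma 4.5 with $T=t^2k$. By (4.1), with $c=t$, each $\psi_j$ may be replaced by a member of $\Pi_k$, with a uniform error of order $e^{-t(1-t)k}$. Let $\alpha_j$ be the coordinate vector of this polynomial, and $\beta_j$ that of the projection of $\tau_j$ onto $\Pi_k$. Bessel's inequality gives $\sum_j\beta_j\beta_j^{\mathsf T}\preceq I$. With $M=M_k(F_k)$, therefore,

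$$\Big(\sum_j\alpha_j^{\mathsf T}\beta_j\Big)^2\le\sum_j\alpha_j^{\mathsf T}M\alpha_j\ \sum_j\beta_j^{\mathsf T}M^{-1}\beta_j\le\Big\{\int\kappa^2\,dF_k+o(1)\Big\}\,I_k(F_k).$$

By (4.5), the left-hand side is at least $\{1+o(1)\}\rho^2t^{2d}k^d$.

Consider any subsequence along which $F_k$ converges to some $F$, and now let $f$ be the density of the absolutely continuous part of $F$. Letting $t\uparrow1$ and $\rho\uparrow\int\kappa\omega^{1/2}$, and using (4.13), we find that along this subsequence

$$\liminf k^{-d}I_k(F_k)\ge A_D(f)\ge A_D .$$

Comparison with the upper bound shows that $f=f_D$ and that $k^{-d}I_k(F_k)\to A_D$ along the subsequence. Every subsequence has a convergent further subsequence, and the theorem follows. ∎
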